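\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemme}{Lemma}

\title{A short proof of the optimal constraint aggregation theorem
for integer programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poirion, Vu and Liberti showed that a system $Ax=b$ in non-negative integers
can be aggregated in polynomial time into $r+1$ equations, where $r$ is the
dimension of the lineality subspace of the cone generated by $A$. They also
gave a matching lower bound. We give a short proof of their theorem. It keeps
$r$ equations unchanged, replaces each of the others by two equations with
non-negative coefficients, and adds these up with explicit weights.
\end{abstract}

\section{Introduction}

Given a matrix $A\in\mathbb{Z}^{m\times n}$ of rank $m$ and a vector
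$b\in\mathbb{Z}^m$, we are interested in the system
\[
(F)=\left\{\begin{array}{l} Ax=b\\ x\in\mathbb{Z}^n_+ .\end{array}\right.
\]
Taking $k$ linear combinations of its equations, with coefficients given by a
matrix $T\in\mathbb{Q}^{k\times m}$, yields
\[
(F_T)=\left\{\begin{array}{l} TAx=Tb\\ x\in\mathbb{Z}^n_+ .\end{array}\right.
\]
No solution is lost in passing from $(F)$ to $(F_T)$. If none is gained
either, $T$ is called a \emph{strong aggregation matrix} of \emph{size} $k$.
For instance, the two systems
\[
\left\{\begin{array}{l}
x_1-x_2=1\\ -x_1+x_2+x_3=0\\ -x_1+x_2+x_4=1
\end{array}\right.
\qquad\text{and}\qquad
\left\{\begin{array}{l}
x_1-x_2=1\\ 3x_3+2x_4=7
\end{array}\right.
\]
have the same solutions in $\mathbb{Z}^4_+$. On the left, adding the first
equation to the other two turns them into $x_3=1$ and $x_4=2$, and this is the
only non-negative integer solution of $3x_3+2x_4=7$. The corresponding matrix
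is $T=\left(\begin{smallmatrix}1&0&0\\5&3&2\end{smallmatrix}\right)$.

In \cite{mathews}, Mathews merges two equations with positive coefficients
into one, and in \cite{gw}, Glover and Woolsey limit the growth of the
coefficients when such a step is repeated. In \cite{bradley}, Bradley reduces
any system in bounded variables to one equation. Equations whose left-hand
sides take non-negative integer values are treated in \cite{bg,bm}. In
\cite{rosenberg}, Rosenberg shows that $r+1$ equations always suffice, where
$r$ is the dimension of the largest subspace contained in the cone generated
by $A$. In \cite{kannan}, Kannan obtains one equation in polynomial time when
$A$ is non-negative. In \cite{pvl}, Poirion, Vu and Liberti attain Rosenberg's
bound in polynomial time and show that it is optimal; see also \cite{poirion}.
(Our account of \cite{rosenberg,kannan} follows \cite{pvl}, and our
comparisons are with the text of \cite{pvl}.)

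The construction in \cite{pvl} computes a lattice basis in the lineality
subspace, covers the cone by $r+1$ pointed cones, and finds a separating
hyperplane for each. It then bounds a section of the translated cone,
uniformly under small perturbations, and chooses a perturbation with the help
of an estimate for prime numbers.

In this paper we prove the theorem without any of these steps. We put the same
question to each equation of $(F)$: up to a combination of the preceding
equations, is it the difference of two aggregated equations with non-negative
coefficients? This is a linear feasibility problem, and a dimension count
shows that the answer is no exactly $r$ times. We keep those $r$ equations and
merge all the non-negative ones that were found. Merging them needs only a
\emph{lower} bound on their left-hand sides, and zero is such a bound. Thus no
region has to be bounded, and pointed cones need no separate treatment.

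The simplification lies in this reduction. The two lemmas that accompany it
are known in substance, and we prove both in full.
Section~\ref{sec:nonneg} merges non-negative equations, and
Section~\ref{sec:general} proves the theorem. Section~\ref{sec:excluded}
explains why its minimality statement needs two hypotheses, on which the proof
in \cite{pvl} also relies.

\section{Notation}

We write $e_1,\dots,e_m$ for the unit vectors of $\mathbb{R}^m$. The cone
generated by $A$ and its dual cone are
\[
\mathcal{C}(A)=\{Ax \mid x\in\mathbb{R}^n_+\},\qquad
D=\{u\in\mathbb{R}^m \mid u^\top A\ge 0\}.
\]
The lineality subspace is $R=\mathcal{C}(A)\cap(-\mathcal{C}(A))$, and
$r=\dim R$. Running times are measured in the binary length of the input. We
use two standard facts \cite[Chapters 7 and 13]{schrijver}.
\begin{itemize}
\item \emph{Farkas' lemma.} A vector $y$ lies in $\mathcal{C}(A)$ if and only
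if $u^\top y\ge0$ for all $u\in D$.
\item \emph{Linear programming.} A finite system of linear equations and weak
inequalities with rational data has a rational solution whenever it has a real
one. In polynomial time, one can find a rational solution or decide that there
is none (Khachiyan).
\end{itemize}

\section{Equations with non-negative coefficients}\label{sec:nonneg}

The following lemma is essentially Kannan's result \cite{kannan}, and we claim
no novelty for its proof. Coprime multipliers are a classical device in the
literature on non-negative equations cited above. The weights $1/q_j$ and the
divisibility step also appear in \cite{pvl}, and the moduli are those of
G\"odel's $\beta$-function.

\begin{lemme}\label{lem:merge}
Given $A$, $b$ and rational vectors $u_1,\dots,u_\ell\in D$, one can compute
in polynomial time a vector $t\in\mathbb{Q}^m$ such that, for every
$x\in\mathbb{Z}^n_+$,
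\[
t^\top(Ax-b)=0\quad\Longrightarrow\quad u_j^\top(Ax-b)=0\ \text{ for all } j.
\]
\end{lemme}

\begin{proof}
After scaling by positive integers, we may assume that the $u_j$ are integer
vectors. Put
\[
N=1+\sum_{j=1}^{\ell}|u_j^\top b|,\qquad q_j=1+j\,N\,\ell!,\qquad
t=\sum_{j=1}^{\ell}\frac{u_j}{q_j}.
\]
All of these can be computed in polynomial time. The $q_j$ are pairwise
coprime: a prime dividing $q_i$ and $q_j$, with $i<j$, would divide
$jq_i-iq_j=j-i$, hence $\ell!$, hence $q_j-1$.

Let $x\in\mathbb{Z}^n_+$ satisfy $t^\top(Ax-b)=0$. The integers
$z_j=u_j^\top(Ax-b)$ then satisfy $\sum_j z_j/q_j=0$. Multiplying by
$q_1\cdots q_\ell$ and using coprimality, we see that $q_j$ divides $z_j$.
Moreover $z_j\ge-u_j^\top b>-q_j$, because $u_j^\top Ax\ge0$. So the terms
$z_j/q_j$ are non-negative integers with sum zero, and they all vanish.
\end{proof}

\section{Strong aggregation for an arbitrary matrix}\label{sec:general}

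We begin with the lower bound. The argument is that of \cite[Lemma 4]{pvl},
with its two cases handled at once.

\begin{lemme}\label{lem:lower}
If $(F)$ has a solution $x^*$, then every strong aggregation matrix for $(F)$
has size at least $\min(r+1,m)$.
\end{lemme}

\begin{proof}
Let $a$ be a column of $A$, chosen outside $R$ if possible. Since $A$ has rank
$m$, the subspace $V=R+\mathbb{R}a$ has dimension $\min(r+1,m)$. Suppose that
a rational matrix $T$ has fewer rows than this. Then $Ty=0$ for some non-zero
$y\in V$. Changing its sign if necessary, we have
$y\in R+\mathbb{R}_+a\subseteq\mathcal{C}(A)$, and after a positive scaling
some coordinate $y_i$ equals $\pm1$. The system
\[
z\ge0,\qquad TAz=0,\qquad (Az)_i=y_i
\]
has a real solution, hence a rational one. Clearing denominators gives
$z\in\mathbb{Z}^n_+$ with $TAz=0$ and $Az\ne0$. Then $x^*+z$ solves $(F_T)$
but not $(F)$.
\end{proof}

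\begin{theo}[{\cite[Theorem 1]{pvl}}]\label{th:main}
A strong aggregation matrix of size $r+1$ for $(F)$ can be computed in
polynomial time. If $(F)$ is feasible and $r<m$, no strong aggregation matrix
has smaller size.
\end{theo}

\begin{proof}
Lemma~\ref{lem:lower} gives the second statement, so we turn to the first.

Since $D$ is a convex cone, $W=\{u-v\mid u,v\in D\}$ is a subspace. By Farkas'
lemma, a vector $y$ is orthogonal to $D$ if and only if both $y$ and $-y$ lie
in $\mathcal{C}(A)$. Hence $W^\perp=R$, and $W$ has codimension $r$. If we
adjoin $e_1,\dots,e_m$ to $W$ one at a time, the dimension therefore increases
exactly $r$ times. In other words, the set
\[
I=\{\,i \mid e_i\notin W+\operatorname{span}(e_1,\dots,e_{i-1})\,\}
\]
has $r$ elements. By definition, $i\notin I$ if and only if the linear system
\begin{equation}\tag{$P_i$}
e_i=u-v+\sum_{j<i}\lambda_je_j,\qquad u^\top A\ge0,\qquad v^\top A\ge0
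\end{equation}
has a solution $(u,v,\lambda)$.

Solve $(P_1),\dots,(P_m)$ by linear programming. This determines $I$, and for
each $i\notin I$ it gives rational vectors $u_i,v_i\in D$ that are part of a
solution of $(P_i)$. Apply Lemma~\ref{lem:merge} to the list of all these
$u_i$ and $v_i$, obtaining a vector $t$. Let $T$ be the matrix whose $r+1$
rows are $t^\top$ and the $e_i^\top$ with $i\in I$. The whole computation
takes polynomial time.

Now let $x$ solve $(F_T)$, and put $y=Ax-b$. From $Ty=0$ we get $y_i=0$ for
$i\in I$, and $t^\top y=0$. For $i\notin I$, Lemma~\ref{lem:merge} then gives
$u_i^\top y=v_i^\top y=0$, so the scalar product of $y$ with the equation in
$(P_i)$ reads $y_i=\sum_{j<i}\lambda_jy_j$. By induction on $i$, every $y_i$
is zero. Thus $x$ solves $(F)$.
\end{proof}

\section{The two excluded cases}\label{sec:excluded}

The construction above applies to every system $(F)$. For minimality we
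assumed that $(F)$ is feasible and that $r<m$. These conditions are not
written in \cite[Theorem 1]{pvl}, but its proof uses both: Lemma~4 there
assumes a solution and picks a point of $\mathcal{C}(A)\setminus R$. Neither
condition can be dropped.

If $r=m$, the identity is a strong aggregation matrix of size $m<r+1$. It is
what our construction returns once the row $t^\top=0$ is deleted, and by
Lemma~\ref{lem:lower} its size is minimum when $(F)$ is feasible.

As for feasibility, take positive integers $\alpha_1,\dots,\alpha_p,\beta$ and
the system
\[
\alpha_1x_1+\dots+\alpha_px_p=\beta,\qquad x_{p+1}-x_{p+2}=0,\qquad
x\in\mathbb{Z}^{p+2}_+ ,
\]
for which $m=2$ and $r=1$. If the first equation has a non-negative integer
solution, the minimum size is $2$ by Theorem~\ref{th:main}. If it has none,
that equation alone is a strong aggregation, of size $1<r+1$. Deciding between
these alternatives is NP-complete \cite[Chapter 18]{schrijver}. So, unless
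$\mathrm{P}=\mathrm{NP}$, no polynomial algorithm attains the minimum size on
feasible and infeasible systems alike.

\section{Bibliography}

\begingroup
\renewcommand{\section}[2]{}
\endgroup

\end{document}
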